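# Sharp Regret Bounds for LQG Control with an Active Chance Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast an unknown linear system can be learnt and controlled when the fraction of time spent in an unsafe set is limited. We consider a fully measured, stabilisable plant with an invertible state matrix and nondegenerate Gaussian noise, a known horizon $T$, and a constraint that is active and strictly feasible. Regret is measured against the best causal policy, and the expected number of violations must stay within budget. We first show that linear or affine feedback, with coefficients fixed before the current state is measured, has regret of order at least $T$. We then show that the local minimax regret over all controllers has exact order $\log T$ or $\sqrt T$. A rank test on the unconstrained LQR loop decides which. The logarithmic case includes every such plant with one input, and almost every such plant with no more inputs than states. An active chance constraint therefore typically removes the $\sqrt T$ barrier of adaptive LQR. The unsafe set need not be convex or smooth.

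## I. INTRODUCTION

A linear–quadratic Gaussian (LQG) regulator minimises an average cost and places no limit on how often the state enters a dangerous region. A chance constraint supplies such a limit. For example, an unmanned aerial vehicle (UAV) may be allowed in an exposed area for only a fraction $\delta$ of its flight. When the dynamics are unknown, the controller must respect this limit while it learns.

Naha and Dey [1] study this problem with an actor–critic method over linear state-feedback policies. They note that the optimal policy is in general nonlinear, and that a controller designed from an estimated model may break the constraint on the true plant. This leaves open what the linear class loses and how well an unrestricted learner can do.

Without a constraint, the optimal regret is of order $\sqrt T$ [3]. We show that an active constraint usually lowers it. The constraint bends the optimal policy, so that the input is no longer a linear function of the state. Closed-loop data then identify the plant without added noise.

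### A. Related work

*1) Chance-constrained linear design:* For a known plant and a half-space constraint, the best linear gain solves a semidefinite program [2]. The analysis in [1] treats the same policy class without a model. It gives neither a regret bound nor a lower bound, and our proofs do not use its results.

*2) Regret in adaptive LQR:* Optimal linear feedback does not identify the plant [4], which leads to $\sqrt T$ lower bounds [3], [5]. Our alternative plants adapt the closed-loop-preserving perturbations of these works. Prior knowledge of the system matrices can give polylogarithmic regret [6], and Liu [7] characterises the boundary between $\log T$ and $\sqrt T$ for structured, unconstrained LQR. In our setting every entry of the system matrices is unknown.

*3) Regret under constraints:* Li et al. [9] obtain $\tilde O(T^{2/3})$ regret against linear policies. For scalar systems, Schiffer and Janson [10], [11] obtain $\tilde O(\sqrt T)$ against classes of nonlinear policies. The observation that enforcing safety can provide free exploration is theirs. Hutchinson et al. [12] obtain $\tilde O(\sqrt T)$ in any dimension against linear policies. These works constrain every time step, whereas we use the time-average constraint of [1]. Our bounds do not apply to their stricter formulations.

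*4) Logarithmic regret in nonlinear control:* Wang et al. [8] prove polylogarithmic regret for unconstrained episodic problems. They assume a smooth parametric policy class, smooth dependence of the optimum on the model, and a persistently exciting optimal policy. We make none of these assumptions, and we determine exactly when excitation holds.

### B. Our Approach and Contributions

We study the Bellman equation of the Lagrangian with the true violation indicator. Gaussian noise makes its continuation value real analytic, which turns excitation into an algebraic question. Our contributions hold under the conditions listed in the abstract, stated precisely as Assumptions 1 and 2.

1) Each step of affine feedback costs a fixed positive amount relative to the optimum, even when the plant is known (Theorem 1). No improvement of the critic or step sizes in [1] can remove this loss.

2) Every controller that meets the budget has local worst-case regret of order at least $\log T$. The order is at least $\sqrt T$ if some input direction has no effect on the risk through the LQR loop (Theorem 2).

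3) A certainty-equivalent method meets the budget and attains both bounds (Theorem 3). It extends to compact plant classes with a known common stabilising gain (Corollary 2). To our knowledge, this is the first regret bound below $\sqrt T$ for constrained linear–quadratic control with fully unknown system matrices.

The method estimates a model and solves a Bellman equation. We make no claim about its computational cost.

### C. Organisation

Section II states the problem and Section III the method. Section IV contains the results, Section V applies them to a UAV, and Section VI concludes. The proofs are in the appendices.

### D. Notations

| Symbol | Description |
|---|---|
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert$ | Euclidean or Frobenius norm, and spectral norm |
| $\langle x\rangle$ | $1+\lvert x\rvert$ |
| $[f]_d$ | $\sup_x\lvert f(x)\rvert/\langle x\rangle^d$ |
| $\lVert Y\rVert_l$ | $(\mathbb E\lvert Y\rvert^l)^{1/l}$ for a random variable $Y$ |
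| $\Gamma f(z)$ | $\mathbb Ef(z+w)$, where $w\sim\mathcal N(0,\Sigma)$ |
| $\partial_b$ | Derivative in the direction $b$ |
| $\nu$, $\mu f$ | Uniform law on the unit ball, and $\int f\,d\mu$ |
| $c$, $C$ | Positive constants, independent of $T$ and of the controller, that may change between lines |

## II. PROBLEM FORMULATION

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^p$ and iid noise $w_k\sim\mathcal N(0,\Sigma)$. The plant $\theta=(A,B,\Sigma)$ is unknown. A controller chooses $u_k$ as a measurable function of $x_0,\dots,x_k$ and an independent random seed.

The weights $Q,R\succ0$, the level $\delta\in(0,1)$ and a Borel set $S=\{x:f_c(x)\ge\epsilon\}$ are given. The total cost and the number of violations are
$$\mathcal J_T=\sum_{k=0}^{T-1}(x_k^\top Qx_k+u_k^\top Ru_k),\qquad N_T=\sum_{k=1}^T\mathbf 1_S(x_k).\tag{2}$$
The benchmark is the optimum over all controllers that know $\theta$:
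$$J^*(\theta)=\inf\Big\{\limsup_{T\to\infty}\mathbb E\mathcal J_T/T:\ \limsup_{T\to\infty}\mathbb EN_T/T\le\delta\Big\}.\tag{3}$$
By the tower property, this is the constraint used in [1].

Let $P$ be the stabilising solution of the LQR Riccati equation, and put
$$H=R+B^\top PB,\qquad K=H^{-1}B^\top PA,\qquad F=A-BK.\tag{4}$$
These matrices are analytic functions of the stabilisable pair $(A,B)$. We fix a nominal plant $\theta_0$ that satisfies the following assumptions.

**Assumption 1.** $(A,B)$ is stabilisable, $A$ is invertible, and $\Sigma\succ0$.

**Assumption 2 (Active constraint and Slater's condition).** The stationary probability of $S$ under $u=-Kx$ exceeds $\delta$. Some controller has $\limsup\mathbb E\mathcal J_T/T<\infty$ and $\limsup\mathbb EN_T/T<\delta$.

**Remark 1.** Exact sampling of a delay-free continuous-time plant always gives an invertible $A$. Since $A=(I+BR^{-1}B^\top P)F$, the matrix $F$ is then invertible too.

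### A. Regret

A controller, which may know $T$, is *feasible* on a set $\Theta$ of plants if $\mathbb E_\theta N_T\le\delta T$ for every $\theta\in\Theta$. Define
$$\mathrm{Reg}_T(\theta)=\mathbb E_\theta\mathcal J_T-TJ^*(\theta),\qquad \mathfrak R_T(\Theta)=\inf_{\text{feasible on }\Theta}\ \sup_{\theta\in\Theta}\mathrm{Reg}_T(\theta).\tag{5}$$

### B. Risk-Blind Inputs

Let $\mathcal V$ be the subspace of vectors $b$ such that, for every real $t$, $\mathbf 1_S(x+tb)=\mathbf 1_S(x)$ for almost every $x$. The *risk-blind inputs* form the subspace
$$\mathcal Z(\theta)=\{a\in\mathbb R^p:\ F^jBa\in\mathcal V\text{ for all }j\ge0\}.\tag{6}$$
It suffices to check $j<n$. For the linear risk function $f_c(x)=q^\top x$ analysed in [1], we have $\mathcal V=q^\perp$. Then $\mathcal Z=\{0\}$ exactly when the matrix with rows $q^\top B,\ q^\top FB,\dots,q^\top F^{n-1}B$ has rank $p$.

## III. BUDGET-TRACKING METHOD FOR LQG CONTROL WITH CHANCE CONSTRAINTS

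Write $\xi=(\theta,\lambda)$, where $\lambda\ge0$ is a Lagrange multiplier. After the substitution $v=u+Kx$, the Bellman equation of the Lagrangian is
$$\rho+g(x)=\min_v\{v^\top Hv+W(Fx+Bv)\},\qquad W=\Gamma(\lambda\mathbf 1_S+g).\tag{7}$$
Let $v_\xi(x)$ be the lexicographically smallest minimiser, which is Borel in $(\xi,x)$, and put $\pi_\xi(x)=-Kx+v_\xi(x)$. Let $r(\theta,\lambda)$ be the stationary probability of $S$ when $\pi_\xi$ controls $\theta$. Lemma 4 provides a neighbourhood $\Theta_0$ of $\theta_0$, a number $\varepsilon_0>0$, and a multiplier $\lambda(\theta,\delta')$ that makes this probability equal to $\delta'$. The set $\Theta_0$ is a product of three closed balls, one for each of $A,B,\Sigma$.

Let $I$ be the largest integer with $3\cdot2^I\le T+2$. We use epochs whose lengths $L_0,\dots,L_{2I}$ are
$$1,\ 2,\ \dots,\ 2^{I-1},\ \ T-2(2^I-1),\ \ 2^{I-1},\ \dots,\ 2,\ 1.$$
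Adjacent lengths differ by a factor of at most 8. Epoch $i$ starts at time $t_i$.

**Algorithm 1: Certainty equivalence with budget tracking**

Set $\hat\theta_0=\theta_0$, the reserve $n_0=\log T$, and $\bar\delta=\delta-n_0/T$. Set $\sigma_i=0$ if $\mathcal Z(\theta_0)=\{0\}$, and $\sigma_i=L_i^{-1/4}$ otherwise. In epoch $i$:

1. **(Budget update)** Put $D_i=N_{t_i}-\bar\delta t_i$ and $\delta_i=\bar\delta-\operatorname{clip}(D_i/L_i)$, where clip projects onto $[-\varepsilon_0,\varepsilon_0]$.
2. **(Control)** Put $\xi_i=(\hat\theta_i,\lambda(\hat\theta_i,\delta_i))$. Apply $u_k=\pi_{\xi_i}(x_k)+\sigma_i\omega_k$ with iid $\omega_k\sim\mathcal N(0,I_p)$.
3. **(Estimation)** Compute $\hat\theta_{i+1}$ from this epoch's data, projecting each estimate onto its ball as soon as it is formed.
   - If $\sigma_i=0$, obtain $(\hat A,\hat B)$ by least-squares regression of $x_{k+1}$ on $(x_k,u_k)$.
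   - Otherwise, put $\hat B=(L_i\sigma_i)^{-1}\sum_kx_{k+1}\omega_k^\top$, and obtain $\hat A$ by regressing $x_{k+1}-\hat Bu_k$ on $x_k$.
   - Let $\hat\Sigma$ be the average outer product of the residuals.

**Remark 2.** Re-solving with the remaining budget is a known device in revenue management [13]. Here it also cancels the first-order effect of model errors on the violation probability.

## IV. ANALYTICAL RESULTS

We first describe the optimal policy, and then state the lower and upper bounds.

### A. Structure of the Optimal Policy

Choose state coordinates in which $\|F\|<1$ at $\theta_0$. Take $\Theta_0$ so small that Assumption 1 holds on it and, for some $\kappa\in(0,1)$,
$$\|A-BK'\|\le\kappa\qquad\text{for all }\theta,\theta'\in\Theta_0.$$
Primes mark quantities belonging to $\theta'$ or $\xi'$. In Lemmas 1–3, the constants are uniform over $\xi,\xi'\in\Theta_0\times[0,\Lambda]$ for any fixed $\Lambda$, and $\eta=|\xi-\xi'|$.

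**Lemma 1 (Bellman equation).** *Equation (7) has a solution with $\nu g=0$. The quantities $|\rho|$, $\operatorname{Lip}(g)$, $|\nabla W|$, $\|\nabla^2W\|$ and the norms of all minimisers are at most $C$. Moreover,*
$$|\rho-\rho'|+[g-g']_1+\sum_{j=0}^2[\nabla^j(W-W')]_1\le C\eta.$$

*Proof.* See Appendix B.

Define the Bellman gap
$$G_\xi(x,u)=v^\top Hv+W(Ax+Bu)-\rho-g(x),\qquad v=u+Kx.$$
It is nonnegative, vanishes at $u=\pi_\xi(x)$, and has a bounded Hessian in $u$. Since $W$ is also Lipschitz,
$$|v|^2\le C(1+G_\xi),\qquad c|\nabla_uG_\xi|^2\le G_\xi\le C|u-\pi_\xi(x)|^2.\tag{8}$$
For a controller acting on $\theta$, put $\gamma_k=\mathbb EG_\xi(x_k,u_k)$ and $\bar\gamma_k=\sum_{j\le k}\kappa^{k-j}\gamma_j$.

**Lemma 2 (Cost decomposition).** *Let $h(x)=x^\top Px+g(x)$. Every controller with $\mathbb E\mathcal J_T<\infty$ satisfies*
$$\mathbb E[\mathcal J_T+\lambda N_T]=T(\operatorname{tr}P\Sigma+\rho)+\sum_{k<T}\gamma_k+\mathbb E[h(x_0)-h(x_T)],\tag{9}$$
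$$\mathbb E[|x_k|^2+|u_k|^2]\le C(1+\bar\gamma_k)\qquad(k<T).\tag{10}$$
*There is also a constant $k_0$ such that, with $\tau=T-k_0\ge0$,*
$$\mathbb E[\mathcal J_T+\lambda N_T]\ge T(\operatorname{tr}P\Sigma+\rho)+\tfrac12\sum_{k<\tau}\gamma_k-C.\tag{11}$$

*Proof.* See Appendix B.

**Lemma 3 (Quadratic loss).** *Let $Y\sim\mathcal N(z,\Sigma'')$, with $\Sigma''$ in a fixed compact set of positive definite matrices. For each integer $d\ge1$,*
$$\mathbb E\big[\langle Y\rangle^d|\pi_\xi(Y)-\pi_{\xi'}(Y)|\big]\le C_d\,\eta\langle z\rangle^{d+1},\qquad \mathbb EG_\xi(Y,\pi_{\xi'}(Y))\le C\eta^2\langle z\rangle^2.$$

*Proof.* See Appendix C.

**Remark 3.** The minimisation in (7) need not be convex, so its minimiser may jump. The random state acts as a random linear tilt, which makes the minimiser stable on average. A similar effect underlies perturbed-leader methods for nonconvex losses [14].

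**Lemma 4 (Strong duality).** *After shrinking $\Theta_0$, there are $\varepsilon_0>0$ and a positive Lipschitz function $\lambda(\theta,\delta')$ on $\Theta_0\times[\delta-2\varepsilon_0,\delta+2\varepsilon_0]$ with $r(\theta,\lambda(\theta,\delta'))=\delta'$. For $\xi=(\theta,\lambda(\theta,\delta))$, the policy $\pi_\xi$ is optimal in (3), and*
$$J^*(\theta)=\operatorname{tr}P\Sigma+\rho-\lambda\delta.\tag{12}$$

*Proof.* See Appendix D.

We write $\pi_\theta$ and $G_\theta$ for the policy and the gap at this multiplier.

**Lemma 5 (Excitation).**

*(a) If $\lambda>0$ and $a^\top H\pi_\xi(x)$ agrees with an affine function of $x$ on a set of positive measure, then $a\in\mathcal Z(\theta)$.*

*(b) If $a\in\mathcal Z(\theta_0)$, then $\sup_z|\partial_{Ba}W(z)|\le C|a||\theta-\theta_0|$ for every $\xi$. At $\theta=\theta_0$, we have $a^\top Hv_\xi\equiv0$.*

*(c) $\mathcal Z(\theta_0)\ne\mathbb R^p$, and $\pi_{\theta_0}$ is not affine on any set of positive measure.*

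*Proof.* See Appendix E.

### B. Lower Bounds

A controller is *affine at time $k$* if $u_k=-K_kx_k+d_k$, where $(K_k,d_k)$ depends only on $x_0,\dots,x_{k-1}$ and the seed. This allows arbitrary learning rules and exploration noise.

**Theorem 1 (Price of affine feedback).** *Let $\theta_0$ satisfy Assumptions 1 and 2, and put $\lambda_0=\lambda(\theta_0,\delta)$. A controller that is affine at $T_{\rm a}$ prescribed times before $T$ satisfies*
$$\mathrm{Reg}_T(\theta_0)+\lambda_0(\mathbb E_{\theta_0}N_T-\delta T)\ge cT_{\rm a}-C,$$
*even if it knows $\theta_0$. In particular, every linear–Gaussian policy that meets the long-run constraint has average cost at least $J^*(\theta_0)+c$.*

**Theorem 2 (Price of learning).** *Let $\theta_0$ satisfy Assumptions 1 and 2. For every neighbourhood $\Theta\subseteq\Theta_0$ of $\theta_0$, there is $c>0$ such that $\mathfrak R_T(\Theta)\ge c\log T$ for all large $T$. If $\mathcal Z(\theta_0)\ne\{0\}$, then $\mathfrak R_T(\Theta)\ge c\sqrt T$ for all large $T$. Both bounds remain valid when $\Sigma$ is known.*

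*Proof.* Both theorems are proved in Appendix F.

### C. Matching Upper Bounds

Put $\varphi_T=\log T$ if $\mathcal Z(\theta_0)=\{0\}$, and $\varphi_T=\sqrt T$ otherwise.

**Theorem 3 (Regret of Algorithm 1).** *Let $\theta_0$ satisfy Assumptions 1 and 2, and let $\Theta_0$ and $\varepsilon_0$ be sufficiently small. For all large $T$, all $\theta\in\Theta_0$ and all $l\ge2$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T(\theta)\le C\varphi_T,\qquad \|N_T-(\delta T-\log T)\|_l\le C_l.$$
*Hence it is feasible on $\Theta_0$ for large $T$, and $\mathbb P\{N_T>\delta T\}\to0$.*

*Proof.* See Appendix G.

**Corollary 1 (Exact order).** *Under Assumptions 1 and 2, $\mathfrak R_T(\Theta)$ has exact order $\varphi_T$ for every sufficiently small neighbourhood $\Theta$ of $\theta_0$. The order is $\log T$ in each of the following cases:*

1. *$p=1$;*
2. *$B$ has full column rank, and $S$ or its complement is bounded;*
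3. *$p\le n$ and $(A,B)$ lies outside a Lebesgue-null set determined by $Q,R,S$.*

The learner need not be given a small neighbourhood of the plant.

**Corollary 2 (Compact plant classes).** *Let $\Omega$ be a known compact set of plants satisfying Assumptions 1 and 2, and let a known gain $K^\circ$ stabilise all of them. Then $\mathfrak R_T(\Omega)=O(\sqrt T)$. If $\mathcal Z=\{0\}$ throughout $\Omega$, then $\mathfrak R_T(\Omega)=O(\log T)$.*

*Proof.* Both corollaries are proved in Appendix H.

## V. UAV EXAMPLE

The UAV model in [1] has two identical axes, each with
$$A_1=\begin{bmatrix}1&0.5\\0&1\end{bmatrix},\qquad B_1=\begin{bmatrix}0.125\\0.5\end{bmatrix}.$$
Take $S=\{q^\top x\ge5\}$ with $q=(1,0.1,2,0.2)^\top$, together with $R=I_2$ and $Q=\operatorname{diag}(1,0.1,\beta,0.1\beta)$, where $\beta>0$. The simulations in [1] use $\beta=2$. Their noise covariance is singular, and we replace it by any $\Sigma\succ0$.

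Let $\delta>0$ be below the LQR violation probability. Slater's condition holds because the vehicle can hover around any position, however far from $S$.

Let $\chi_1,\chi_2$ be the monic closed-loop characteristic polynomials of the two axes. Feedback does not change the common nonzero numerator of their transfer functions to the output $(1,0.1)$. Thus $a\in\mathcal Z$ exactly when $a_1/\chi_1+2a_2/\chi_2\equiv0$. A nonzero solution exists exactly when $\chi_1=\chi_2$.

For an axis with weight $\beta$, the LQR return-difference identity makes $\chi(z)\chi(1/z)$ proportional to
$$(z-1)^2(z^{-1}-1)^2+\beta\Big[\tfrac1{64}(z+1)(z^{-1}+1)+\tfrac1{40}(z-1)(z^{-1}-1)\Big].$$
This expression has $z^2$-coefficient 1 and value $\beta/16$ at $z=1$. Hence $\chi_1=\chi_2$ exactly when $\beta=1$.

With all entries of $(A,B)$ unknown, the local minimax regret therefore has order $\log T$ for the weights of [1], and order $\sqrt T$ when the axes are weighted equally. Feasible affine feedback has regret at least $cT$ for large $T$ in both cases.

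## VI. CONCLUSION

Under Assumptions 1 and 2, the optimal policy is nonlinear in every input direction that affects the risk. Affine feedback therefore has a permanent cost gap. The same nonlinearity identifies the plant, and it gives logarithmic regret exactly when no nonzero input is risk-blind. Our constants depend on the instance and are not optimised. Singular state matrices, degenerate noise, and constraints imposed at every time step are not covered.

## APPENDIX A: GAUSSIAN SMOOTHING AND MARKOV CHAINS

All covariances below lie in a fixed compact convex set of positive definite matrices. We use three standard facts for functions with $[f]_d<\infty$.

- $\Gamma f$ is real analytic. Each of its partial derivatives in $(z,\Sigma)$ is at most $C[f]_d\langle z\rangle^d$ in magnitude.
- If $f$ is bounded or Lipschitz, each derivative of positive order is bounded, by a constant times $\sup|f|$ or $\operatorname{Lip}(f)$.
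- If $\Gamma f\equiv0$, then $f=0$ almost everywhere.

The first two follow by differentiating the Gaussian density. The third holds because its Fourier transform has no zeros.

Call a Markov kernel *regular* if $\mathcal Mf(x)=\Gamma f(m(x))$ for a Borel map $m$ with $|m(x)|\le\kappa|x|+C$. The next lemma is the usual splitting argument [15], with uniform constants.

**Lemma 6.** *The following hold uniformly over regular kernels, for each integer $d\ge1$.*

*(a) $\mathcal M|x|^d\le\kappa|x|^d+C$. There is a unique invariant law $\mu$. It has a positive density and bounded moments.*

*(b) If $[f]_d<\infty$, $\nu f=0$ and $f\le\mathcal Mf+\varepsilon\langle x\rangle^d$ with $\varepsilon\ge0$, then $f\le C\varepsilon\langle x\rangle^d$.*

*(c) The Poisson equation $\hat f-\mathcal M\hat f=f-\mu f$ has a solution with $[\hat f]_d\le C[f]_d$.*

*Proof.* Convexity gives $\mathcal M|x|^d\le\kappa|x|^d+C_1$. Choose $R_0$ with $(1-\kappa)R_0^d\ge2(C_1+1)$. Then choose $\beta>0$ with $\mathcal M(x,\cdot)\ge\beta\nu$ for $|x|\le R_0$. Put
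$$\chi=\beta\mathbf 1_{\{|x|\le R_0\}},\qquad \tilde{\mathcal M}f=\mathcal Mf-\chi\,\nu f,\qquad V=|x|^d+(C_1+1)/\beta.$$
The kernel $\tilde{\mathcal M}$ is nonnegative. Considering $|x|\le R_0$ and $|x|>R_0$ separately gives
$$\tilde{\mathcal M}V\le V-\tfrac{1-\kappa}2|x|^d-1\le(1-c)V.$$
So $\mathcal R=\sum_{k\ge0}\tilde{\mathcal M}^k$ is bounded for $[\cdot]_d$. If $\nu f=0$, then $\mathcal Mf=\tilde{\mathcal M}f$, and iteration proves (b).

Since $\mathcal R\chi=1$, the law $\mu=\nu\mathcal R/(\nu\mathcal R1)$ is invariant. Positivity of the transition density gives uniqueness and a positive density. Finally, $\hat f=\mathcal R(f-\mu f)$ has $\nu\hat f=0$ and solves the Poisson equation. ∎

By (c), a centred sum is a martingale plus two boundary terms. If $x_t$ has bounded moments and the kernel is fixed from time $t$ onwards, Burkholder's inequality gives
$$\Big\|\sum_{k=t}^{t+L-1}(f(x_k)-\mu f)\Big\|_l\le C_{l,d}\sqrt L\qquad\text{when }[f]_d\le1.\tag{13}$$
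Here the kernel and $f$ may depend on the history up to time $t$. For a second regular kernel, integrating the Poisson equation against its invariant law gives
$$\mu'f-\mu f=\mu'(\mathcal M'\hat f-\mathcal M\hat f).\tag{14}$$

## APPENDIX B: PROOFS OF LEMMAS 1 AND 2

**Existence.** We use the vanishing-discount method [16]. Let $\ell_0$ bound $\operatorname{Lip}(\lambda\Gamma\mathbf 1_S)$. For $\beta<1$, the map
$$f\mapsto\min_v\{v^\top Hv+\Gamma(\lambda\mathbf 1_S+\beta f)(Fx+Bv)\}$$
is a contraction on bounded continuous functions. It preserves the bound $\operatorname{Lip}(f)\le\kappa\ell_0/(1-\kappa)$. Its fixed point $g_\beta$ obeys this bound and $0\le g_\beta\le\lambda/(1-\beta)$. Comparison with $v=0$ shows that every minimiser satisfies $v^\top Hv\le C|v|$.

Along a sequence $\beta\uparrow1$, the functions $g_\beta-\nu g_\beta$ converge locally uniformly and the numbers $(1-\beta)\nu g_\beta$ converge. By dominated convergence, the limits solve (7). The bounds on $W$ follow from Appendix A.

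**Dependence on $\xi$.** Let $\mathcal M$ be the regular kernel with mean map $m(x)=Fx+Bv_\xi(x)$. Inserting $v_\xi(x)$ into the equation for $\xi'$ gives
$$\rho'-\rho+(g'-g)\le\mathcal M(g'-g)+C\eta\langle x\rangle.$$
Integration against $\mu$, and symmetry, give $|\rho-\rho'|\le C\eta$. Lemma 6(b), and symmetry, then give $[g-g']_1\le C\eta$. Smoothing gives the bounds on $W-W'$. This proves Lemma 1.

**Consequences of (7).** Every minimiser $v$ satisfies
$$2Hv=-B^\top\nabla W(Fx+Bv),\qquad \nabla g(x)=F^\top\nabla W(Fx+Bv),\tag{15}$$
the second identity holding wherever $g$ is differentiable. Since $F$ is invertible, the minimiser is unique at these points, which have full measure.

Define the analytic, Lipschitz maps
$$\bar v(z)=-\tfrac12H^{-1}B^\top\nabla W(z),\qquad \bar x(z)=F^{-1}(z-B\bar v(z)),\qquad \bar u=\bar v-K\bar x.$$
The map $\bar v$ is bounded. By (15), $x=\bar x(m(x))$ and $\pi_\xi(x)=\bar u(m(x))$. We obtain a continuation principle.

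> **(CP)** If $\phi$ is real analytic and $\phi(m(x))=0$ on a set of positive measure, then $\phi\equiv0$.

Otherwise the zero set of $\phi$ would be null. Its image under the Lipschitz map $\bar x$ would also be null, yet would contain the given set.

**Proof of Lemma 2.** Completing the square gives
$$x^\top Qx+u^\top Ru+\Gamma(\lambda\mathbf 1_S+h)(Ax+Bu)=h(x)+\operatorname{tr}P\Sigma+\rho+G_\xi(x,u).$$
Summation proves (9). By (8),
$$\mathbb E|x_{k+1}|^2\le\kappa\,\mathbb E|x_k|^2+C(1+\gamma_k).$$
This proves (10), and also $\mathbb E|x_\tau|^2\le C_1(1+\sum_{k<\tau}\gamma_k)$.

Put $\varepsilon=1/(4C_1)$. The finite-horizon Riccati matrices with zero terminal cost increase to $P$, uniformly on $\Theta_0$ by Dini's theorem. For large $k_0$, the last $k_0$ steps therefore cost at least $\mathbb E[x_\tau^\top Px_\tau-\varepsilon|x_\tau|^2]$. Also $g(x)\le\varepsilon|x|^2+C$. Adding the cost of these steps to (9) at horizon $\tau$ proves (11). ∎

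## APPENDIX C: PROOF OF LEMMA 3

Assume $\eta>0$ and fix $x$. Put $u=\pi_\xi(x)$, $u'=\pi_{\xi'}(x)$ and $e=u'-u$. On the segment from $u$ to $u'$, Lemma 1 gives
$$|\nabla_u(G_\xi-G_{\xi'})|\le\beta:=C_1\eta\langle x\rangle.$$
Integration along the segment yields
$$G_\xi(x,u')\le G_\xi(x,u')+G_{\xi'}(x,u)\le\beta|e|.\tag{16}$$
Thus the second claim follows from the first with $d=1$.

For $y\in\mathbb R^p$, apply (7) at $x+F^{-1}By$ and shift the minimisation variable by $y$. This gives
$$\psi_x(y):=y^\top Hy+g(x)-g(x+F^{-1}By)=\max_{\tilde u}\{2y^\top H(\tilde u+Kx)-G_\xi(x,\tilde u)\}.$$
Hence $\Delta_x(y)=\psi_x(y)+\psi_x(-y)$ is convex, even and nonnegative. Testing the two maxima with $u'$ and $u$, and using (16), gives $\Delta_x(y)\ge2y^\top He-\beta|e|$.

If $e\ne0$, take $y=\beta H^{-1}e/|e|$. For $t\ge\sqrt p\,|y|$, this point lies in the convex hull of the vectors $\pm t\mathbf e_i$, where $\mathbf e_i$ are the coordinate vectors. Therefore
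$$C_1\eta\langle x\rangle|e|\le\sum_{i=1}^p\Delta_x(t\mathbf e_i)\qquad\text{whenever }t\ge C_2\eta\langle x\rangle.\tag{17}$$
This also holds when $e=0$.

Let $Y'\sim\mathcal N(z,2\Sigma'')$. A Gaussian smoothing of $g$ has a bounded Hessian, so $\mathbb E\Delta_{Y'}(y)\le C|y|^2$ for each fixed $y$. On the shell $j-1\le|x-z|<j$, the density of $Y$ is at most $Ce^{-cj^2}$ times that of $Y'$. Apply (17) on this shell with $t=C_2\eta(\langle z\rangle+j)$, and sum:
$$\mathbb E\big[\langle Y\rangle^d|\pi_\xi(Y)-\pi_{\xi'}(Y)|\big]\le C\eta\sum_{j\ge1}e^{-cj^2}(\langle z\rangle+j)^{d+1}\le C_d\eta\langle z\rangle^{d+1}.\qquad∎$$

We record a consequence. Let any plant in $\Theta_0$, possibly with an enlarged noise covariance, be controlled by $\pi_\xi+\zeta$. Here $\zeta$ is a fixed Borel function with $|\zeta|\le1$. The resulting kernel is regular.

> **(L)** For $[f]_2\le1$, the stationary mean $\mu f$ is uniformly Lipschitz in the plant, the covariance and $\xi$. So is the stationary second-moment matrix of $(x,\pi_\xi(x))$.

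Indeed, the integrand in (14) is at most $C\langle x\rangle^2(|m-m'|+|\Sigma-\Sigma'|)$. The law $\mu'$ is a mixture of Gaussians whose means have bounded moments, so Lemma 3 bounds its integral. Lemma 3 also bounds the change in the function being averaged in the second assertion.

## APPENDIX D: PROOF OF LEMMA 4

**A multiplier at $\theta_0$.** At $\lambda=0$, the policy is the LQR, so $r(\theta_0,0)>\delta$. Let $J_{\rm s}$ and $\delta_{\rm s}<\delta$ be the two upper limits for the Slater controller. Apply (9) to $\pi_\xi$ and (11) to that controller:
$$\lambda r(\theta_0,\lambda)\le\operatorname{tr}P\Sigma+\rho\le J_{\rm s}+\lambda\delta_{\rm s}.$$
Fix $\Lambda>J_{\rm s}/(\delta-\delta_{\rm s})$. By (L), $r$ is Lipschitz. Hence $r(\theta_0,\lambda_0)=\delta$ for some $\lambda_0\in(0,\Lambda)$. Put $\xi_0=(\theta_0,\lambda_0)$.

**A direction that changes the risk.** Let $\hat f$ solve the Poisson equation for $f=\mathbf 1_S$ under $\pi_\xi$, and put $U_\xi=\Gamma\hat f$. Suppose that $B^\top\nabla U_{\xi_0}\equiv0$. Then every controller on $\theta_0$ satisfies
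$$\mathbb E\hat f(x_{k+1})=\mathbb EU_{\xi_0}(m(x_k))=\mathbb E[\hat f(x_k)-\mathbf 1_S(x_k)]+\delta.$$
Thus $\mathbb EN_T=\delta T+O(1+\mathbb E|x_T|)$. The Slater controller has $\mathbb E|x_T|=O(\sqrt T)$, which gives a contradiction.

By (CP), $y(x)=B^\top\nabla U_{\xi_0}(m(x))$ is therefore nonzero almost everywhere. Fix $\zeta=y/(1+|y|)$. For $|t|\le1$, let $r_t(\xi)$ be the stationary violation probability of $\pi_\xi+t\zeta$ on $\theta$.

Expand the integrand of (14) in $t$, and use (14) again to replace the perturbed invariant law by the unperturbed one. Uniformly in $\xi$, this gives
$$r_t(\xi)=r(\xi)+t\beta(\xi)+O(t^2),\qquad \beta(\xi)=\mu\big[\zeta^\top B^\top\nabla U_\xi\circ m\big].$$
By (L), $\beta$ is a uniform limit of continuous functions. Since $\beta(\xi_0)>0$, we have $\beta\ge c$ near $\xi_0$.

**Strong monotonicity.** Fix $\theta$ near $\theta_0$ and $\lambda,\lambda'$ near $\lambda_0$. Apply (9) to $\pi_{(\theta,\lambda)}+t\zeta$ at both multipliers and take long-run averages. Its gap is at most $Ct^2$ at $\lambda$, by (8), and is nonnegative at $\lambda'$. Hence
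$$\rho(\lambda')\le\rho(\lambda)+(\lambda'-\lambda)\big(r(\theta,\lambda)+t\beta(\theta,\lambda)\big)+Ct^2.$$
Take $t=-c_1(\lambda'-\lambda)$ with $c_1$ small. Adding the inequality with $\lambda$ and $\lambda'$ exchanged gives
$$(\lambda'-\lambda)\big(r(\theta,\lambda)-r(\theta,\lambda')\big)\ge c(\lambda'-\lambda)^2.$$
Together with the Lipschitz continuity of $r$, this gives the Lipschitz local inverse $\lambda(\theta,\delta')$.

Finally, (11) shows that every controller admitted in (3) has average cost at least the right side of (12). By (9), $\pi_\xi$ attains this value, and its violation rate is $\delta$. ∎

## APPENDIX E: PROOF OF LEMMA 5

**(a)** By (CP), $a^\top H\bar v(z)$ equals an affine function of $\bar x(z)$ for every $z$. Since $\bar v$ is bounded and $\bar x(z)=F^{-1}z+O(1)$, that function is constant. Thus $\partial_{Ba}W$ is constant.

We claim that if $\partial_bW\equiv\beta$, then $b\in\mathcal V$ and $\partial_{Fb}W\equiv\beta$. Injectivity of $\Gamma$ gives, for each $t$ and almost every $x$,
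$$\lambda[\mathbf 1_S(x+tb)-\mathbf 1_S(x)]=\beta t-g(x+tb)+g(x).$$
The left side takes values in $\{0,\pm\lambda\}$. The right side is $O(|t|)$ uniformly in $x$, because $g$ is Lipschitz. Both sides therefore vanish for small $|t|$. Composing small translations gives $b\in\mathcal V$, and continuity gives $\partial_bg\equiv\beta$.

By (15), $\partial_{Fb}W(m(x))=\beta$ almost everywhere, and (CP) proves the claim. Induction from $b=Ba$ gives $a\in\mathcal Z(\theta)$.

**(b)** The space $\mathcal U=\operatorname{span}\{F_0^jB_0a:j\ge0\}$ is $F_0$-invariant and lies in $\mathcal V$. Let $\varepsilon$ be the supremum of $|\partial_bW(z)|$ over all $z$ and all $b\in\mathcal U$ with $|b|\le1$. For such $b$, we have $\partial_bW=\Gamma\partial_bg$. By (15),
$$|\partial_bg(x)|=|\partial_{Fb}W(m(x))|\le\kappa\varepsilon+C\|F-F_0\|\qquad\text{almost everywhere}.$$
Hence $\varepsilon\le C|\theta-\theta_0|$. Replacing $B_0a$ by $Ba$ adds at most $C|a||\theta-\theta_0|$. The last assertion follows from (15).

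**(c)** If $\mathcal Z(\theta_0)=\mathbb R^p$, then (b) makes $\pi_{\theta_0}$ the LQR policy, which violates the constraint. Now apply (a) with any $a\notin\mathcal Z(\theta_0)$. ∎

## APPENDIX F: PROOFS OF THEOREMS 1 AND 2

We may assume that the expected costs are finite. Define $\gamma_k(\theta)$ using $G_\theta$ on the plant $\theta$, and put $\mathcal G(\theta)=\sum_{k<\tau}\gamma_k(\theta)$. Then $\sum_{k<\tau}\bar\gamma_k\le C\mathcal G$. By (11) and (12),
$$\mathrm{Reg}_T(\theta)+\lambda(\theta,\delta)(\mathbb E_\theta N_T-\delta T)\ge\tfrac12\mathcal G(\theta)-C.\tag{18}$$
For a feasible controller, the second term on the left is nonpositive. It therefore suffices to bound $\mathcal G$ from below.

**Step 1: A testing inequality.** Fix a ball $X\subset\mathbb R^n$, on which the constants in this step may depend. Let $\mathcal F_k$ be generated by the seed and $x_0,\dots,x_k$.

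Suppose $k\ge1$ and $\bar\gamma_k(\theta)\le1$. By (10), the event $E_k=\{|x_{k-1}|+|u_{k-1}|\le C\}$ has $\mathbb P_\theta$-probability at least $3/4$. On $E_k$, the conditional density of $x_k$ is at least $c$ on $X$, under every plant in $\Theta_0$.

For two plants with the same $\Sigma$, the Kullback–Leibler divergence on $\mathcal F_{k-1}$ is
$$\mathrm{KL}_k=\tfrac12\sum_{j\le k-2}\mathbb E_\theta\big|\Sigma^{-1/2}\big((A-A')x_j+(B-B')u_j\big)\big|^2.\tag{19}$$
If $\mathrm{KL}_k\le1/8$, then
$$\bar\gamma_k(\theta)+\bar\gamma_k(\theta')\ge c\int_X\min\Big\{1,\inf_u\big[G_\theta(x,u)+G_{\theta'}(x,u)\big]\Big\}dx.\tag{20}$$
This is immediate if $\bar\gamma_k(\theta)>1$. Otherwise, Pinsker's inequality shows that the minimum of the two laws on $\mathcal F_{k-1}$ gives $E_k$ mass at least $1/2$. The input $u_k$ is the same function of the history and $x_k$ under both plants. Integrating the two gaps over $E_k\times X$ proves (20).

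**Step 2: A path of plants.** Choose $a$ with $a^\top H_0a=1$ and a unit vector $b\in\mathbb R^n$. Put $v=u+K_0x$ and $\ell=a^\top H_0v$. Define $\theta_s=(A_s,B_s,\Sigma_0)$ by
$$A_sx+B_su=A_0x+B_0u+s\,b\,\ell.$$
We use only values of $s$ so small that $\theta_s\in\Theta$, and abbreviate the subscript $\theta_s$ to $s$.

The gain $K_0$ produces the same closed loop for every $s$. Hence $P_s\preceq P_0$ for both signs of $s$, and analyticity gives $P_s=P_0+O(s^2)$. Expanding $H_s(u+K_sx)=Ru+B_s^\top P_s(A_sx+B_su)$ for $s\ge0$ gives
$$a^\top H_s(u+K_sx)=\ell+s\,b^\top P_0F_0x+O(s|v|+s^2|x|).\tag{21}$$
The row vector $b^\top P_0F_0$ is nonzero. Taking $v=0$ shows that $K_s\ne K_0$ for small $s>0$.

**Step 3: Quadratic growth on a ball.** Use the maps $\bar x,\bar u$ of $\theta_0$. By the theorems of Sard and Rademacher, there is a regular value $x^\circ$ of $\bar x$ at which $g$ is differentiable. The minimiser of $G_0(x^\circ,\cdot)$ is unique by (15). Its Hessian $2H+B^\top\nabla^2W B$ is nonsingular, because
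$$\det D\bar x=\det(F^{-1})\det\big(I_p+\tfrac12H^{-1}B^\top\nabla^2W B\big).$$
The Hessian is therefore positive definite.

By Lemmas 1 and 4, $G_s$ and $\nabla_u^2G_s$ are continuous in $(s,x,u)$. For $(s,x)$ near $(0,x^\circ)$, the gap is thus uniformly strongly convex on a small ball around $\pi_0(x^\circ)$. Outside that ball it is bounded away from zero and grows quadratically, by (8). Consequently, there are a ball $X$ and $s_1>0$ such that
$$G_s(x,u)\ge c|u-\pi_s(x)|^2\qquad(x\in X,\ 0\le s\le s_1,\ u\in\mathbb R^p).\tag{22}$$
It follows that $\pi_s(x)$ is bounded and continuous there. We take $s_1$ so small that $K_{s_1}\ne K_0$.

**Step 4: Proof of Theorem 1.** Affine maps form a finite-dimensional subspace of $L^2(X)$. By Lemma 5(c), $\pi_0$ is at a positive distance from it.

Suppose the controller is affine at time $k\ge1$ and $\bar\gamma_k(\theta_0)\le1$. Conditioning on $\mathcal F_{k-1}$ and using $E_k$ and (22) gives $\gamma_k(\theta_0)\ge c$. Hence $\bar\gamma_k(\theta_0)\ge c$ at every affine time $k\ge1$. Summation and (18) prove the inequality. Dividing by $T$ gives the long-run assertion.

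**Step 5: The logarithmic bound.** First, $\pi_{s_1}\ne\pi_0$ in $L^2(X)$. Otherwise (CP) would give
$$0\equiv\nabla_uG_{s_1}(\bar x(z),\bar u(z))=2H_{s_1}(K_{s_1}-K_0)F_0^{-1}z+O(1),$$
which contradicts $K_{s_1}\ne K_0$.

As $\eta\downarrow0$, continuity gives $\eta^{-1}\int_0^{s_1-\eta}(\pi_{s+\eta}-\pi_s)\,ds\to\pi_{s_1}-\pi_0$ in $L^2(X)$. By Cauchy–Schwarz, for small $\eta$,
$$\int_0^{s_1-\eta}\|\pi_{s+\eta}-\pi_s\|_{L^2(X)}^2\,ds\ge c\eta^2.\tag{23}$$

We may suppose that $\mathcal G(\theta_s)\le\log T$ for all $s\in[0,s_1]$. For $\sqrt T\le k<\tau$, equations (10) and (19) bound the divergence between $\theta_s$ and $\theta_{s+\eta}$ by $C\eta^2k$. Take $\eta=c_0/\sqrt k$ with $c_0$ small. Then (20), (22) and (23) give
$$\int_0^{s_1}\bar\gamma_k(\theta_s)\,ds\ge c/k.$$
Summing over $k$ yields $\sup_s\mathcal G(\theta_s)\ge c\log T$.

**Step 6: The square-root bound.** Now choose $a\in\mathcal Z(\theta_0)$ in Step 2. Lemma 5(b) and (21) give
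$$\tfrac12a^\top\nabla_uG_s=\ell+s\,b^\top P_0F_0x+O(s\langle v\rangle+s^2|x|).$$
At $s=0$, this and (8) give $\ell^2\le CG_0$.

If $G_0(x,u)\le1$, then $v$ is bounded, so the remainder is at most $C_1(s+s^2|x|)$ with $C_1$ independent of $x$. Choose a new ball $X$ on which $b^\top P_0F_0x\ge C_1+2$. For small $s$, every $x\in X$ and $u$ with $G_0(x,u)\le1$ then satisfy
$$\tfrac12a^\top\nabla_u(G_s-G_0)\ge s.$$
By (8), $G_0+G_s\ge cs^2$ at these points. The same bound is trivial where $G_0>1$. So the right side of (20) is at least $cs^2$.

We may suppose that $\mathcal G(\theta_0)\le\sqrt T$. By (19) and $\ell^2\le CG_0$, the divergence from $\theta_0$ to $\theta_s$ is at most $Cs^2\sqrt T$ for every $k<\tau$. Take $s=c_0T^{-1/4}$ with $c_0$ small, and sum (20):
$$\mathcal G(\theta_0)+\mathcal G(\theta_s)\ge c(\tau-1)s^2\ge c\sqrt T.$$
All plants used have covariance $\Sigma_0$, so knowing it does not affect either bound. ∎

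## APPENDIX G: PROOF OF THEOREM 3

For use in Appendix H, we allow a random initial state with bounded moments and any reserve $0\le n_0\le C\log T$. Put $\alpha=1/2$ if $\mathcal Z(\theta_0)=\{0\}$, and $\alpha=1/4$ otherwise.

In epoch $i$, the state follows a regular kernel with covariance $\Sigma+\sigma_i^2BB^\top$. By Lemma 6(a), every moment of $x_k$ and $u_k$ is bounded uniformly in $k$ and $T$.

**Step 1: Estimation.** We show that, for every $l$,
$$\|\hat\theta_{i+1}-\theta\|_l\le C_lL_i^{-\alpha}.\tag{24}$$
Let $y_k$ be the regressor, which is $(x_k,u_k)$ if $\alpha=1/2$ and $x_k$ otherwise. Its stationary second-moment matrix is at least $cI$. For $y_k=x_k$, this follows from $\Sigma\succ0$. For $y_k=(x_k,u_k)$, Lemma 5(a) rules out a linear relation between $x$ and $\pi_{\theta_0}(x)$. Property (L) extends the bound to all pairs $(\theta,\xi_i)$ once $\Theta_0$ and $\varepsilon_0$ are small.

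By (13) and Markov's inequality, the empirical matrix is at least $cI/2$, except with probability $O(L_i^{-j})$ for every $j$. On the exceptional event, projection keeps the error bounded. Burkholder's inequality gives
$$\Big\|L_i^{-1}\sum_kw_ky_k^\top\Big\|_l\le C_lL_i^{-1/2}.$$
This proves the bound for $(\hat A,\hat B)$ when $\alpha=1/2$.

When $\alpha=1/4$, the terms $x_{k+1}\omega_k^\top-\sigma_iB$ are martingale differences with bounded moments. Hence $\|\hat B-B\|_l\le C_lL_i^{-1/2}/\sigma_i=C_lL_i^{-1/4}$. The regression for $\hat A$ has disturbance $w_k+(B-\hat B)u_k$, and Hölder's inequality gives the same rate.

In both cases, the residual equals $w_k+(A-\hat A)x_k+(B-\hat B)u_k$. Averaging its outer product gives the bound for $\hat\Sigma$. This proves (24).

**Step 2: The budget.** Put $e_i=N_{t_{i+1}}-N_{t_i}-L_i\delta_i$. By (L), the stationary violation probability in epoch $i$ differs from $r(\xi_i)=\delta_i$ by at most $C(|\hat\theta_i-\theta|+\sigma_i^2)$. Adjacent lengths are comparable, so (13) and (24) give
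$$\|e_i\|_l\le C_lL_i^{1-\alpha}.$$
Let $Y_i=(|D_i|-\varepsilon_0L_i)_+$. Then $Y_0=0$, and the budget update gives
$$|D_{i+1}|\le Y_i+|e_i|,\qquad Y_{i+1}\le Y_i+(|e_i|-\varepsilon_0L_{i+1})_+.$$
Since $(y-t)_+\le y^8/t^7$ for $y\ge0$ and $t>0$, the last term has norm at most $C_lL_i^{1-8\alpha}\le C_l/L_i$. The sum $\sum_i1/L_i$ is bounded. Hence
$$\|Y_i\|_l\le C_l,\qquad\|D_{i+1}\|_l\le C_lL_i^{1-\alpha}.\tag{25}$$
The last epoch has length 1, so $\|N_T-\delta T+n_0\|_l\le C_l$.

**Step 3: Regret.** Let $\eta_i=|\xi_i-(\theta,\lambda(\theta,\delta))|$. Lemma 4 gives
$$\eta_i\le C\big(|\hat\theta_i-\theta|+|D_i|/L_i+n_0/T\big).$$
By (24) and (25), $\|\eta_i\|_4\le CL_i^{-\alpha}$.

For $t_i<k<t_{i+1}$, condition on the history up to $x_{k-1}$. Then $\xi_i$ is fixed and $x_k$ is Gaussian, so Lemma 3 applies. The centred input noise adds at most $C\sigma_i^2$ to the expected gap, because $\nabla_u^2G_\theta$ is bounded. Therefore
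$$\gamma_k(\theta)\le C\,\mathbb E[\eta_i^2\langle x_{k-1}\rangle^2]+C\sigma_i^2\le CL_i^{-2\alpha}.$$
At the first step of each epoch, $\gamma_k(\theta)\le C$. Since $h$ is bounded below, (9) and (12) give
$$\mathrm{Reg}_T(\theta)\le C\sum_iL_i^{1-2\alpha}+\lambda(\theta,\delta)(\delta T-\mathbb EN_T)+C\le C\varphi_T.\qquad∎$$

## APPENDIX H: PROOFS OF COROLLARIES 1 AND 2

**Corollary 1.** The exact order follows from Theorems 2 and 3. Case 1 follows from Lemma 5(c).

Assumption 2 forces both $S$ and its complement to have positive measure. Thus $\mathcal V\ne\mathbb R^n$, and $\mathcal V=\{0\}$ if either set is bounded. This proves case 2.

For case 3, choose a nonzero $q\perp\mathcal V$. We have $\mathcal Z=\{0\}$ whenever
$$\det\sum_{j<n}B^\top(F^\top)^jqq^\top F^jB\ne0.$$
This determinant is analytic on the open set of stabilisable pairs. That set is connected, because $(tA,B)$ stays stabilisable for $0\le t\le1$. Take a stable $A$ with $(A,q^\top)$ observable, and a small $B$ of rank $p$. Then $(F,q^\top)$ is observable, so the determinant is nonzero. Its zero set is therefore null. ∎

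**Corollary 2.** Cover $\Omega$ by the interiors of finitely many neighbourhoods from Theorem 3. Choose $\varrho>0$ so that each ball of radius $2\varrho$ centred in $\Omega$ lies in one of them.

First apply $u_k=-K^\circ x_k+\omega_k$ for $T_0=\lceil C_0\log T\rceil$ steps, and estimate $\theta$ by least squares. This costs $O(\log T)$. For a standard Gaussian vector $y$, the Hanson–Wright inequality [17] states that
$$\mathbb P\{|y^\top My-\operatorname{tr}M|>t\}\le2\exp\big(-c\min\{t^2/|M|^2,\ t/\|M\|\}\big).$$
By uniform stability, each empirical second moment of $(x_k,u_k,x_{k+1})$ is such a quadratic form, with $\|M\|$ and $|M|^2$ at most $C/T_0$. Least squares applied to the expected moments returns $\theta$, and the expected regressor matrix is uniformly positive definite. For large $C_0$, the estimate is therefore within $\varrho$ of $\theta$ with probability at least $1-T^{-6}$.

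Select a neighbourhood containing the $\varrho$-ball around the estimate, or an arbitrary one if none does. Run Algorithm 1 on it for the remaining steps, with reserve $n_0=T_0+\log T$. If $|x_k|$ ever exceeds $T$, switch permanently to $u=-K^\circ x$.

Conditional on an accurate estimate, the selected neighbourhood contains $\theta$ and $x_{T_0}$ has bounded moments. Appendix G then applies to the run without switching. Its seventh-moment bound shows that a switch has probability $O(T^{-6})$.

The switch ensures $\|\mathcal J_T\|_2\le CT^3$ whichever neighbourhood is selected. By Cauchy–Schwarz, an inaccurate estimate or a switch contributes $O(1)$ to the expected cost. These events contribute $o(1)$ to $\mathbb EN_T$. Thus the regret bound of Theorem 3 is retained, and
$$\mathbb EN_T\le T_0+\delta(T-T_0)-n_0+C\le\delta T$$
for large $T$. ∎
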